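# Accuracy of Acyclic Cooperative Localization with Nonnegative Gains in Dense Networks: A Log-Squared Law in the Plane and Bounded Error in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy is lost in cooperative localization when each relative measurement is used by only one of its two agents, as in observers built on an acyclic sensing graph. The gains are nonnegative, the inputs are known, and the measurement errors are uncorrelated with variance at most one. Agent density and sensing range are bounded, and $r$ denotes the largest distance from an agent to its nearest anchor. In the plane, every such design leaves some agent with worst-case mean-square error $\Omega(\log^2 r)$, even if directed cycles are allowed. For sufficiently dense networks that fill a box and whose nominal layout is known, we construct acyclic designs with error $O(\log^2 r)$ in the plane and $O(1)$ in three dimensions, at every agent. Centralized least squares attains $\Theta(\log r)$ and $\Theta(1)$ on these networks. Acyclicity therefore costs a factor $\Theta(\log r)$ in the plane and a constant factor in space.

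## I. Introduction

Cooperative localization allows a team of agents to find their positions from relative measurements when only a few of them, the anchors, know their own. Huang *et al.* [1] recently treated this task with a fully distributed observer. Their observer needs an acyclic sensing graph, which they obtain by handing each measurement to one of its two agents according to the hop distance from the anchors. The error dynamics then become triangular, and each agent can choose its own gain. They note that this reassignment preserves observability, but do not examine its effect on accuracy.

Without the acyclicity constraint, accuracy is well understood. The variance of the least-squares estimate is an effective resistance [2]. Barooah and Hespanha showed that in regular deployments it grows logarithmically with distance in the plane and stays bounded in space [3]. Distributed least-squares and Kalman-like algorithms, such as [4], [5], iterate and use each measurement at both of its ends.

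Much less is known when measurements are used in one direction. Asymmetric averaging converges to an unbiased but generally suboptimal estimate [6]. Layered averaging with translation-invariant weights is Hammersley's serial harness [7], whose variance after $r$ layers is of order $\sqrt r$ in the plane and $\log r$ in space. Related Gaussian broadcast models are studied in [8]. A single agent can always be served well, since its electrical flow is acyclic, and low-energy oriented flows from one source are constructed in [9]. The difficulty is that one orientation and one set of gains must serve all agents, including those that relay estimates for others. To our knowledge, the best accuracy over all such designs has not been determined.

For nonnegative gains and networks of bounded density and range, the contributions are as follows.

i) For sufficiently dense networks filling a box, with known nominal layout, we construct acyclic designs whose mean-square error is $O(\log^2 r)$ in the plane and $O(1)$ in space.

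ii) We prove that every one-way design in the plane has an agent with error $\Omega(\log^2 r)$. The construction is thus optimal in order, and the logarithmic law of [3] is out of reach.

iii) We obtain bounded error on the nearest-neighbor cubic lattice, where the hop-distance rule of [1] gives error proportional to $r$.

Section II formulates the problem. Section III presents the construction and Section IV the lower bound. Section V treats the cubic lattice, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

The symbols $c,C$ denote positive constants that may change from line to line. They depend only on the parameters $n_0,\varrho$ of Assumption 1 below.

For finite-valued random variables, the information density is
$$\imath(X;Y|Z)=\log\frac{\mathbb P(X|Y,Z)}{\mathbb P(X|Z)}.$$
Its mean is the mutual information $I(X;Y|Z)$. Since $\mathbb E e^{-\imath}\le1$, its negative part has mean at most one, so
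$$\mathbb E|\imath(X;Y|Z)|\le I(X;Y|Z)+2. \tag{1}$$
Two laws on $N$ points at total variation distance at most $\epsilon\le1/2$ have entropies that differ by $O(\epsilon\log(N/\epsilon))$. We also use two known results.

**Lemma 1** (van Kampen; see [10]). *For every continuous map of the complete bipartite graph $K_{3,3}$ into the plane, the images of some two edges without a common endpoint intersect.*

**Lemma 2** (Zhang and Yeung [11]). *Any finite-valued random variables satisfy*
$$2I(X_3;X_4)\le I(X_1;X_2)+I(X_1;X_3,X_4)+3I(X_3;X_4|X_1)+I(X_3;X_4|X_2).$$

### B. System Model

Consider finitely many agents $\dot p_i=u_i$ in $\mathbb R^d$, $d\in\{2,3\}$, whose inputs are known to all. Coordinates are estimated separately, so we treat $p_i$ as a scalar. A nonempty set of anchors know their positions exactly, and $\mathcal U$ denotes the set of other agents.

Each edge $\{i,j\}$ of a fixed sensing graph provides one measurement
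$$y_{ij}=p_i-p_j+n_{ij},\qquad y_{ji}=-y_{ij}.$$
The noise processes of different edges are uncorrelated. Each has mean zero and variance at most one at every time, and its correlation in time is arbitrary.

A *one-way design* is a family of gains $w_{ij}\ge0$, supported on sensing edges, such that:

- $\sum_jw_{ij}=1$ for $i\in\mathcal U$, and $w_{ij}=0$ when $i$ is an anchor;
- $w_{ij}w_{ji}=0$, so each measurement is used by at most one agent;
- a path of positive gains leads from every agent to an anchor.

We call $j$ a *parent* of $i$ if $w_{ij}>0$. The design is *acyclic* if the parent relation has no directed cycle. With these gains, the localization observer of [1] takes the form
$$\dot{\bar p}_i=u_i+\kappa_i\sum_jw_{ij}\big(\hat p_j^{(i)}+y_{ij}-\bar p_i\big),\qquad i\in\mathcal U, \tag{2a}$$
$$\dot{\hat p}_j^{(i)}=u_j+\sum_{l\in\mathcal N_i}\big(\hat p_j^{(l)}-\hat p_j^{(i)}\big)+\mathbf 1_{\{i=j\}}\big(\bar p_j-\hat p_j^{(i)}\big). \tag{2b}$$
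Here $\kappa_i>0$, anchors set $\bar p_i=p_i$, and $\mathcal N_i$ is the in-neighbor set in a strongly connected communication graph. The variable $\hat p_j^{(i)}$ is agent $i$'s estimate of $p_j$. The *error* of agent $i$ is
$$J_i=\sup\ \limsup_{t\to\infty}\ \mathbb E\big(\bar p_i(t)-p_i(t)\big)^2,$$
where the supremum is over the admissible noise processes.

The *walk* of a design moves from $x$ to $y$ with probability $w_{xy}$ and stops at the anchors. Let $G(i,x)$ be its expected number of visits to $x\in\mathcal U$ when it starts at $i$.

**Lemma 3.** *For every one-way design, the error dynamics of (2) are stable and*
$$J_i=\sum_{x\in\mathcal U}G(i,x)^2\sum_yw_{xy}^2. \tag{3}$$
*Every copy $\hat p_i^{(l)}$ has the same error.*

*Proof.* The system matrix of the errors generates a finite Markov chain killed at the anchors. An anchor is reachable from every state, so this matrix is Hurwitz. The impulse response $g_{xy}$ from a used noise $n_{xy}$ to any error is nonnegative.

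For constant noise, all estimates of $p_i$ converge to a common error $e_i=\sum_jw_{ij}(e_j+n_{ij})$. Hence $\int g_{xy}=G(i,x)w_{xy}$. By Minkowski's inequality, $n_{xy}$ contributes at most $(\int g_{xy})^2$ to the variance. The contributions of different edges add, and constant noise of unit variance gives equality. ∎

Thus (3) is also the variance of the static rule $\hat p_i=\sum_jw_{ij}(\hat p_j+y_{ij})$ under unit-variance noise. The results below apply equally to clock offsets synchronized by this rule.

### C. Problem Formulation

Each agent has a fixed *site* $z_i\in\mathbb R^d$, its nominal place in the formation. Let $r$ be the largest distance from a site to the nearest anchor site, and assume $r\ge2$. We seek the smallest possible value of $\max_iJ_i$.

**Assumption 1** (Bounded Density and Range). Every unit cube contains at most $n_0$ sites, and every sensing edge joins sites at distance at most $\varrho$.

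**Assumption 2** (Dense Deployment). The sites lie in a box $[0,\ell]^d$, with $\ell$ an integer, divided into unit cells. Every cell contains at least $n_*$ agents. Two agents are joined by a sensing edge whenever their cells coincide or touch. Here $n_*$ is an absolute constant, fixed in the proof of Theorem 1.

**Remark 1.** Assumption 2 describes a deployment without holes whose sensing range is a sufficiently large fixed multiple of the agent spacing. It is not needed for the lower bound. Under both assumptions, the largest least-squares variance is $\Theta(\log r)$ for $d=2$ and $\Theta(1)$ for $d=3$, by the lattice comparisons of [3].

## III. Acyclic Localization Scheme

By (3), an agent is accurate when its walk spreads quickly. We need this for every starting point, so mixing must take place at all scales and at all depths. Interleaving corrections at all scales is a familiar principle in reliable cellular automata [12]. Here we implement it with averaging alone.

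### A. Mixing Circuits

A *circuit* on $n$ wires is an infinite sequence of rounds $t=1,2,\dots$. Round $t$ applies gates to some pairs of wires $(i,i+1)$ with $i+t$ odd and leaves the other wires unchanged. A gate is either the swap or the mixer
$$M=\tfrac12\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$
Each round is a doubly stochastic matrix.

**Lemma 4.** *Let $k\ge1$, and let $a_k(T)$ be either $Ck/T$ or $C\log^2(2T)/T$, with $C$ a sufficiently large absolute constant. There is a circuit on $2^k$ wires in which the product of any $T$ consecutive rounds, $1\le T\le2^k$, has all entries at most $a_k(T)$.*

*Proof.* **Step 1: Refinement.** For an even integer $L$, we turn a circuit on $n$ wires into one on $2n$ wires. Wire $i$ becomes the pair $(2i-1,2i)$. Cut the old circuit into blocks of $L$ rounds, and replace each block by $2L+2$ rounds. A gate $g$ on $(i,i+1)$ in round $t$ of the block is replaced by:

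- a swap on $(2i,2i+1)$ in round $2t-1$;
- copies of $g$ on $(2i-1,2i)$ and $(2i+1,2i+2)$ in round $2t$;
- a swap on $(2i,2i+1)$ in round $2t+1$.

In round $2L+2$, apply $M$ to every pair $(2i-1,2i)$. All new gates obey the parity rule.

The four gates replacing $g$ compose to $g\otimes I_2$. They use their two outer wires only in round $2t$, and their two inner wires in rounds $2t-1$ to $2t+1$. Old gates on the same pair are at least two rounds apart. Old gates on overlapping pairs are at least one round apart, and each new wire they share is inner for one and outer for the other.

The replacements therefore do not collide, and they keep their order on every wire. A block with matrix $P$ becomes a block with matrix $P\otimes M$.

**Step 2: Effect on a window.** A window of $T$ new rounds contains consecutive complete blocks that represent at least
$$T'=\frac{T}{2+2/L}-2L \tag{4}$$
old rounds. If $T'>0$, the product of these blocks is $P\otimes M$, where $P$ is the product of the old rounds. Multiplication by a doubly stochastic matrix, on either side, does not increase the largest entry. The largest entry for the window is thus at most half that of $P$.

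**Step 3: Iteration.** Take even integers $L_1\le\dots\le L_k$ with $\sum_j1/L_j\le1$. Start from one wire without gates, and refine with $L_k,L_{k-1},\dots,L_1$, in this order. Applying (4) with $L_1,\dots,L_j$ leaves a window of length at least
$$\frac{T}{e\,2^j}-4L_j.$$
This is positive when $T\ge2^{j+4}L_j$, and in that case all entries are at most $2^{-j}$.

Given $T\le2^k$, take the largest such $j$, or $j=0$ if there is none. Then $j<k$, $j\le\log_2T$, and $2^{-j}\le32L_{j+1}/T$. The choices $L_j=2k$ and $L_j=2j^2$ give the two bounds. ∎

### B. Accuracy Analysis

**Theorem 1.** *Under Assumptions 1 and 2, there is an acyclic design with*
$$\max_iJ_i\le\begin{cases}C\log^2r,&d=2,\\ C,&d=3.\end{cases}$$
*Each agent averages at most $2^{d-1}$ parents with equal gains, and every directed path has length at most $Cr$.*

*Proof.* We build an abstract network and then assign its nodes to agents.

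**Step 1: A funnel.** Let $K$ be the integer with $80r\le2^K<160r$. The nodes are pairs $(t,\mathbf i)$, where the height $t$ satisfies $2^k\le t<2^{k+1}$ for a *stage* $k\in\{0,\dots,K\}$, and $\mathbf i\in\{1,\dots,2^k\}^{d-1}$. The single node of height one is the apex.

At each step, the walk lowers its height by one. Within stage $k$, the coordinates of $\mathbf i$ move independently through successive rounds of the circuit of Lemma 4. We use the first choice of $a_k$ for $d=2$ and the second for $d=3$. On passing from stage $k$ to stage $k-1$, each coordinate $i$ becomes $\lceil i/2\rceil$.

**Step 2: Error in the funnel.** By (3), each height contributes at most the largest probability of visiting a node at that height. Suppose that the walk starts in stage $k$. Each of the stages $l\in\{k,k-1\}$ contributes at most
$$1+\sum_{1\le T<2^l}a_l(T)^{d-1}.$$
This is $O(k^2)$ for $d=2$ and $O(1)$ for $d=3$.

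Before entering a stage $l\le k-2$, the walk passes through all $2^{l+1}-1$ rounds of stage $l+1$. Halving a coordinate at most doubles its largest probability, and the rounds of stage $l$ do not increase it. Stage $l$ therefore contributes at most
$$2^l\big(2a_{l+1}(2^{l+1}-1)\big)^{d-1}.$$
This is $O(l+1)$ for $d=2$ and $O((l+1)^42^{-l})$ for $d=3$. Summing over stages gives $O(K^2)$ and $O(1)$, respectively.

**Step 3: Placement.** Put the apex at the origin, and put node $(t,\mathbf i)$ of stage $k\ge1$ at
$$\tfrac1{20}\big(t,\ t(2^{1-k}\mathbf i-\mathbf 1)\big)\in\mathbb R^d.$$
Each step moves every coordinate by at most $1/4$. At a given height, the nodes form a grid with spacing between $1/10$ and $1/5$. Take $2d$ rotated copies with a common apex, one for each signed axis. Every unit cube contains a bounded number of their nodes, and every unit cube inside $[-4r,4r]^d$ contains at least one.

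Choose a maximal $r$-separated set of anchors, and translate this structure to each of them. Every point of the box is within $3r$ of a chosen anchor, so every cell receives a node.

Fold the nodes outside the box back into it by reflections in its faces. Folding does not increase distances. The chosen anchors are $r$-separated, each structure has radius $O(r)$, and $r\le\sqrt d\,\ell$. Hence the number of nodes in a cell is bounded by an absolute constant, which we take as $n_*$.

Assign each apex to its anchor, and assign the other nodes to distinct agents in their cells. Each step joins equal or touching cells, so it is a sensing edge. If a node is assigned to another anchor, delete its gains. This only stops the walk earlier and cannot increase (3). Finally, each unused agent in $\mathcal U$ takes one used agent in its cell as its only parent, which adds one to the error. ∎

### C. Distributed Implementation

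The design uses the nominal cell of each agent, the anchor layout, $\ell$ and $r$. This is more prior information than the hop-distance rule of [1] needs. Given these data, the roles in a cell can be distributed within that cell.

A joining agent attaches to one used neighbor. If a non-anchor leaves, a spare agent in the same cell takes its role. Only agents in that cell and the touching cells change their gains. The bounds of Theorem 1 persist as long as Assumptions 1 and 2 hold.

## IV. Accuracy Limit in the Plane

The idea of the converse is that walks in the plane can keep mixing only by crossing one another. If time scale $j$ contributes $E_j$ to a typical error, it uses a fraction of order at least $1/E_j$ of the available crossings. Over $K$ scales this suggests $\sum_j1/E_j\le C$, and hence $\sum_jE_j\ge cK^2$.

The proof draws on the crossing-number method for circuit layouts [13], dependent random choice [14], and Calderón–Zygmund truncation [15].

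### A. Crossing Analysis

Let $\alpha,\beta,\gamma$ be finite-valued, with $\alpha$ and $\gamma$ independent given $\beta$. The values of $\alpha$ and $\gamma$ mark points of the plane, and each value of $\beta$ marks two points $\beta^-,\beta^+$.

Given the triple, draw two independent polygonal curves. The curve $\Gamma^-$ joins $\alpha$ to $\beta^-$, and its law depends only on $(\alpha,\beta)$. The curve $\Gamma^+$ joins $\beta^+$ to $\gamma$, and its law depends only on $(\beta,\gamma)$. Define
$$\delta=I(\alpha;\beta|\gamma)+I(\gamma;\beta|\alpha)=I(\alpha;\beta)+I(\beta;\gamma)-2I(\alpha;\gamma). \tag{5}$$

**Lemma 5.** *Take two independent copies of this experiment. Let $D$ be the event that their curves $\Gamma^-$ intersect and their curves $\Gamma^+$ also intersect. For an absolute constant $C$,*
$$\mathbb P(D)\ge\exp\big(-I(\alpha;\gamma)-C(1+\delta)\big).$$

*Proof.* **Step 1: A configuration that must cross.** Draw $(\alpha,\gamma)$, and then draw six conditionally independent copies $B=(\beta_1,\dots,\beta_6)$ of $\beta$. Given $B$, draw $\alpha_1,\alpha_2,\alpha_3$ from the conditional law of $\alpha$, and $\gamma_1,\gamma_2,\gamma_3$ from that of $\gamma$, all independently. Join every $\alpha_a$ to every $\beta_l^-$, and every $\beta_l^+$ to every $\gamma_b$, by independent curves with the prescribed laws.

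Color the pair $\{l,l'\}$ red if the curves $\alpha_a\beta_l^-$ and $\alpha_{a'}\beta_{l'}^-$ intersect for some $a\ne a'$, and blue otherwise. By Lemma 1, there is no blue triangle. Every two-coloring of $K_6$ has a monochromatic triangle, so there is a red one. Apply Lemma 1 to its three points $\beta_l^+$ and to $\gamma_1,\gamma_2,\gamma_3$.

We obtain an index $\nu=(l,l',a,a',b,b')$, with $l\ne l'$, $a\ne a'$ and $b\ne b'$, for which the triples
$$(\alpha_a,\beta_l,\gamma_b)\quad\text{and}\quad(\alpha_{a'},\beta_{l'},\gamma_{b'})$$
have both required intersections. Call this event $D_\nu$. The number $N_0$ of indices is an absolute constant, and some $D_\nu$ always occurs.

**Step 2: Change of measure.** Put
$$Z_\nu=\imath(\beta_l;\beta_{l'})+\imath(\alpha_a;B|\beta_l)+\imath(\alpha_{a'};B|\beta_{l'})+\imath(\gamma_b;B|\beta_l)+\imath(\gamma_{b'};B|\beta_{l'}).$$
Given $B$, weighting by the exponential of minus the last four terms gives each endpoint its law conditional on its own $\beta$. Weighting by $e^{-\imath(\beta_l;\beta_{l'})}$ then makes $\beta_l,\beta_{l'}$ independent. In each case the new law is restricted to the old support, which can only lose mass. Therefore
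$$\mathbb E[\mathbf 1_{D_\nu}e^{-Z_\nu}]\le\mathbb P(D).$$
Summing over $\nu$ and using Jensen's inequality,
$$N_0\,\mathbb P(D)\ge\exp\big(-\mathbb E\max_\nu Z_\nu\big). \tag{6}$$

**Step 3: Size of $Z_\nu$.** The conditional independences give the pointwise identities
$$\begin{aligned}
\imath(\beta_l;\alpha,\gamma)&=\imath(\alpha;\gamma)+\imath(\alpha;\beta_l|\gamma)+\imath(\gamma;\beta_l|\alpha),\\
\imath(\beta_l;\beta_{l'})&=\imath(\beta_l;\alpha,\gamma)-\imath(\beta_l;\alpha,\gamma|\beta_{l'}).
\end{aligned} \tag{7}$$
In particular, $I(\beta_l;\alpha,\gamma)=I(\alpha;\gamma)+\delta$. Lemma 2, applied to $(\beta_l,\beta_{l'},\alpha,\gamma)$, now yields
$$I(\beta_l;\beta_{l'})\ge I(\alpha;\gamma)-\delta.$$
By (7), it follows that $I(\beta_l;\alpha,\gamma|\beta_{l'})\le2\delta$. Since the $\beta$'s are independent given $(\alpha,\gamma)$,
$$I(\alpha,\gamma;B|\beta_l)\le\sum_{l'\ne l}I(\alpha,\gamma;\beta_{l'}|\beta_l)\le10\delta.$$
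This bounds the mean of each of the last four terms of $Z_\nu$.

Thus $Z_\nu-\imath(\alpha;\gamma)$ is a signed sum of seven information densities, each with mean at most $10\delta$. By (1),
$$\mathbb E\max_\nu Z_\nu\le I(\alpha;\gamma)+7N_0(10\delta+2).$$
Substitution in (6) proves the lemma. ∎

The next lemma ensures that a crossing is not charged to too many scales. Write $t_j=4^j$.

**Lemma 6.** *Let $\mathcal S\subset\mathbb Z^2$ be finite. Let $\mathcal B_j$ be the set of $\mathbf n\in\mathbb Z^2$ such that $\mathbf n+[0,t_{j+1}]^2$ contains two points of $\mathcal S$ at sup-distance at least $t_j$. Then*
$$\sum_{j\ge1}|\mathcal B_j|/t_j^2\le C|\mathcal S|.$$

*Proof.* Starting from a large scale and adding points, choose nested sets $\mathcal S_j\supseteq\mathcal S_{j+1}$, where $\mathcal S_j$ is a maximal $t_j$-separated subset of $\mathcal S$.

The two points that witness $\mathbf n\in\mathcal B_j$ lie within $t_{j-1}$ of two distinct points of $\mathcal S_{j-1}$. These are less than $t_{j+2}$ apart, so one of them is not in $\mathcal S_{j+2}$. Hence
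$$|\mathcal B_j|\le Ct_j^2\,|\mathcal S_{j-1}\setminus\mathcal S_{j+2}|.$$
Each point of $\mathcal S$ is counted for at most three values of $j$. ∎

### B. Lower Bound

**Theorem 2.** *Let $d=2$ and let Assumption 1 hold. Every one-way design, acyclic or not, satisfies*
$$\max_iJ_i\ge c\log^2r.$$

*Proof.* Put
$$V=\max_{x\in\mathcal U}\sum_{y\in\mathcal U}G(x,y)^2.$$
Degrees are bounded, so (3) gives $\max_iJ_i\ge cV$. Since $V\ge1$, we may assume that $r$ is large. We may also assume $V\le\sqrt r$, as the claim is immediate otherwise. Fix an agent $v$ at distance $r$ from the anchors, and write $f(x)=G(v,x)$.

**Step 1: Choosing a level of the flow.** Let $\mathcal M(s)=\sum_{x:f(x)\ge s}f(x)$. The walk from $v$ makes at least $r/\varrho$ visits inside the disc of radius $r$ around $z_v$. This disc contains at most $Cr^2$ sites, so $\mathcal M(c/r)\ge r/(2\varrho)$ for small enough $c$.

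Let $\lambda>0$ maximize $s\,\mathcal M(s)^2$, and put $\mathcal M=\mathcal M(\lambda)$. Then $\lambda\mathcal M^2\ge cr$ and $\lambda\mathcal M\le V$. Consequently,
$$\mathcal M\ge c\sqrt r,\qquad\lambda^{-1}\le\mathcal M^2,\qquad\mathcal M(\theta\lambda)\le\theta^{-1/2}\mathcal M\quad(\theta>0). \tag{8}$$

Fix a large constant $\Lambda$. Call $x\in\mathcal U$ *crowded* if, for some $s\ge1$,
$$\sum_{y:\,|z_y-z_x|\le s}f(y)>\Lambda\lambda s^2.$$
By bounded density, agents with $f\ge\lambda$ supply at least half of this sum when $\Lambda$ is large. The Vitali covering lemma gives disjoint witnessing discs whose triples cover all crowded sites. Hence there are at most $C\mathcal M/(\Lambda\lambda)$ crowded agents. For large $\Lambda$, their total mass satisfies
$$\sum_{x\text{ crowded}}f(x)\le\mathcal M(16\lambda)+16C\mathcal M/\Lambda\le\mathcal M/2. \tag{9}$$

Let $A$ be the set of uncrowded agents with $f\ge\lambda$, and let $\mu=\sum_{x\in A}f(x)$. Then
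$$\mathcal M/2\le\mu\le\mathcal M,\qquad|A|\le\mu/\lambda\le4\mu^3. \tag{10}$$

**Step 2: Drawing the walk with few crossings.** Let $Y_0,Y_1,\dots$ be the successive visits of the walk to $A$, followed by an absorbing symbol $\dagger$. This is a Markov chain. The part of the walk from $Y_n$ to $Y_{n+1}\ne\dagger$ is its $n$th *leg*.

Let $\rho(z)$ be the distance from $z$ to the nearest uncrowded site. For each leg, draw an independent vector $\xi$, uniform in the unit disc. Represent the leg by the polygon through the displaced points $z_x+\frac12\rho(z_x)\xi$. Its endpoints do not move. Since $\rho$ is 1-Lipschitz, its sides have length at most $3\varrho/2$.

For two independent walks from $v$, let $\mathcal S$ be the set of pairs $(n,n')$ such that leg $n$ of the first intersects leg $n'$ of the second. We claim that
$$\mathbb E|\mathcal S|\le C\lambda\mu. \tag{11}$$
For a unit grid square $Q$, put
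$$F(Q)=\sum_xf(x)\,\mathbb P\big(z_x+\tfrac12\rho(z_x)\xi\in Q\big).$$
Intersecting legs have vertices within $3\varrho$ of each other. Independence and the Cauchy–Schwarz inequality give $\mathbb E|\mathcal S|\le C\sum_QF(Q)^2$.

Split $F=F_0+F_1$ into the contributions of uncrowded and crowded agents. Uncrowded agents are not displaced and have $f\le\Lambda\lambda$. By (8),
$$\sum_QF_0(Q)^2\le C\sum_{x:f(x)\le\Lambda\lambda}f(x)^2\le C\int_0^{\Lambda\lambda}\mathcal M(s)\,ds\le C\lambda\mu.$$

To bound $F_1(Q)$, let $z$ be the center of $Q$ and put $s=1+\rho(z)$. A contributing agent satisfies $|z_x-z|\le\rho(z_x)/2+1$. The Lipschitz property gives
$$\rho(z_x)\le2s,\qquad s\le2(1+\rho(z_x)).$$
Thus this agent lands in $Q$ with probability at most $C/s^2$. It also lies within $2s$ of the uncrowded site nearest to $z$, so all contributing agents together have mass at most $4\Lambda\lambda s^2$. Hence $F_1(Q)\le C\lambda$. Since $\sum_QF_1(Q)\le\mu$ by (9), the claim (11) follows.

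**Step 3: A nearly stationary start.** Let $\mathbb P_\pi$ be the law of the chain and its legs when $Y_0$ has distribution $\pi(x)=f(x)/\mu$ on $A$. Because $f(x)=\sum_n\mathbb P_v(Y_n=x)$,
$$\mathbb P_\pi(\,\cdot\,)=\frac1\mu\sum_{n\ge0}\mathbb P_v\big(Y_n\ne\dagger,\ \text{the sequence shifted by }n\text{ lies in }\cdot\,\big). \tag{12}$$
Under $\mathbb P_\pi$, the law of $Y_s$ on $A$ is therefore dominated by $\pi$, and its mass is at least $1-s/\mu$.

Let $K$ be the largest integer with $t_K\le\sqrt\mu$. By (8) and (10),
$$K\ge c\log r,\qquad\log|A|\le CK.$$

Define random times recursively, in distribution, by
$$S_0=0,\qquad S_{j+1}=S_j+U_j+S_j'.$$
Here $S_j'$ is a copy of $S_j$, and $U_j$ is uniform on the integers in $[t_j,2t_j)$. The three summands are independent of one another and of the chain. By induction, $S_{j+1}\in[t_j,t_{j+1})$, and each of its values has probability at most $1/t_j$.

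Put $I_j=I(Y_0;Y_{S_j})$ under $\mathbb P_\pi$, so that $0\le I_j\le CK$. For $x,y\in A$, define
$$G_j(x,y)=\sum_{t_j\le s<t_{j+1}}\mathbb P(Y_s=y\,|\,Y_0=x),\qquad E_j=\sum_{x,y\in A}\pi(x)G_j(x,y)^2.$$
Since the $G_j$ are nonnegative and $\sum_jG_j\le G$,
$$\sum_jE_j\le V. \tag{13}$$

**Step 4: Crossings at one scale.** For $1\le j<K$, take
$$\alpha=Y_0,\qquad\beta=(Y_{S_j},Y_{S_j+U_j}),\qquad\gamma=Y_{S_j+U_j+S_j'}.$$
Let $\Gamma^-$ consist of the first $S_j$ legs and $\Gamma^+$ of the last $S_j'$ legs. Condition on $\gamma\ne\dagger$, an event of probability at least $1-\mu^{-1/2}$. By the Markov property, the conditioned experiment satisfies the hypotheses of Lemma 5.

Both $(\alpha,\beta^-)$ and $(\beta^+,\gamma)$ have laws within $2\mu^{-1/2}$ of that of $(Y_0,Y_{S_j})$. The law of $(\alpha,\gamma)$ is within $\mu^{-1/2}$ of that of $(Y_0,Y_{S_{j+1}})$. Also $I(\alpha;\beta)=I(\alpha;\beta^-)$ and $I(\beta;\gamma)=I(\beta^+;\gamma)$. Since $|A|\le4\mu^3$, continuity of entropy and (5) give, for large $r$,
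$$\delta\le2(I_j-I_{j+1})+1.$$

The joint law $q$ of $(\alpha,\gamma)$ satisfies $q(x,y)\le2\pi(x)G_j(x,y)/t_j$. Mutual information is at most the relative entropy with respect to any product law. Using the product of $\pi$ and the uniform law on $A$, followed by Jensen's inequality,
$$I(\alpha;\gamma)\le\log\Big(|A|\sum_{x,y}\frac{q(x,y)^2}{\pi(x)}\Big)\le\log\frac{4|A|E_j}{t_j^2}.$$

Now take two independent, unconditioned copies. Let $D_j$ be the event that both have $\gamma\ne\dagger$ and that both intersections occur. Lemma 5 and (10) yield
$$\mathbb P(D_j)\ge c\,\frac{\lambda t_j^2}{\mu E_j}\,e^{-C_1(I_j-I_{j+1})}, \tag{14}$$
where $C_1$ is an absolute constant.

**Step 5: Summation over scales.** On $D_j$, the two intersections involve legs with indices below $t_{j+1}$, and they are separated by at least $U_j\ge t_j$ legs. Applying (12) to both copies gives
$$\mathbb P(D_j)\le\mu^{-2}\,\mathbb E|\mathcal B_j|,$$
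where $\mathcal B_j$ is defined from $\mathcal S$ as in Lemma 6. That lemma and (11) give $\sum_j\mathbb P(D_j)/t_j^2\le C\lambda/\mu$. Together with (14), this yields
$$\sum_{j=1}^{K-1}\frac{e^{-C_1(I_j-I_{j+1})}}{E_j}\le C. \tag{15}$$

The geometric mean of the numerators is $e^{-C_1(I_1-I_K)/(K-1)}\ge c$. By (13), the geometric mean of the denominators is at most $V/(K-1)$. The arithmetic–geometric mean inequality bounds the left side of (15) below by $c(K-1)^2/V$. Hence $V\ge cK^2\ge c\log^2r$. ∎

**Corollary 1.** *Under Assumptions 1 and 2, the optimal error of the worst agent has the following orders.*

| Estimator | Plane | Space |
|---|---|---|
| Centralized least squares [3] | $\Theta(\log r)$ | $\Theta(1)$ |
| One-way design, nonnegative gains | $\Theta(\log^2r)$ | $\Theta(1)$ |
| Acyclic design, nonnegative gains | $\Theta(\log^2r)$ | $\Theta(1)$ |

*Proof.* Combine Theorems 1 and 2 with Remark 1. In space, $J_i\ge c$ for $i\in\mathcal U$ by (3), since $G(i,i)\ge1$. ∎

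## V. Application to the Cubic Lattice

Let the sites be $\{0,\dots,\ell\}^3$, with sensing between nearest neighbors only. Assumption 2 does not hold for this network.

**Example 1.** Place one anchor at the origin. The hierarchy rule of [1] hands each measurement to the endpoint with the larger hop distance from the anchor. No edge joins agents at equal hop distance. Agent $(t,0,0)$ then has the single parent $(t-1,0,0)$, so its error equals $t$ whatever gains are chosen.

**Corollary 2.** *On the nearest-neighbor lattice $\{0,\dots,\ell\}^3$, for every nonempty set of anchors, there is an acyclic design whose errors are bounded by an absolute constant.*

*Proof.* If $r$ is bounded by a constant, use shortest paths. Otherwise, partition the lattice into a grid of blocks with sides between $q$ and $2q$, where $q$ is a large constant. Regard the blocks as cells, and place the abstract network from the proof of Theorem 1 in them. Each block receives boundedly many nodes.

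Give each node $x$ a lattice point $(X_x,Y_x,Z_x)$ in its block, with each apex at its anchor. Require that nodes at most five blocks apart differ in all three coordinates. The apexes are far apart, so a greedy choice succeeds when $q$ is large.

Route the step from $x$ to a parent $y$ along the three axis-parallel segments
$$(X_x,Y_x,Z_x)\to(X_x,Y_x,Z_y)\to(X_x,Y_y,Z_y)\to(X_y,Y_y,Z_y).$$
Compare the coordinates that stay fixed along these segments. Two routes can meet only on initial segments leaving the same node, on final segments entering the same node, or at a common endpoint.

On a shared initial segment, choose the probabilities of continuing and turning so that each route has probability $w_{xy}$. The resulting design is acyclic and reproduces the abstract walk. Routes have bounded length and bounded overlap, so (3) increases by at most a constant factor. Starting inside a route adds a bounded amount, and meeting another anchor only stops the walk.

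Every unused lattice point is within bounded distance of a used one. Attach it by a shortest path, which adds a constant to its error. ∎

## VI. Conclusions

For nonnegative gains and dense networks of bounded density and range, we determined the order of the best accuracy available to acyclic cooperative localization. In space it equals the order of centralized least squares. In the plane it is $\log^2r$ instead of $\log r$. The loss comes from using each measurement at only one end, since allowing directed cycles does not remove it.

The lower bound concerns the worst agent and leaves open whether negative gains can do better in the plane. The construction needs the nominal layout, and it remains open whether local graph information alone can give comparable accuracy.
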